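# Inequalities for $p$-Resistance Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-effective resistance generalizes both the reciprocal of the minimum cut ($p=1$) and the effective resistance ($p=2$), and it obeys a strong triangle inequality. We ask which other inequalities it obeys. For $p=1$ and $p=2$ the possible resistances among $N$ vertices have a finite description, and an algorithm decides whether a polynomial inequality between them holds in all graphs. We prove that for every other rational $p>1$ there is no such algorithm, even when $N$ and the degree are fixed and the graphs are unweighted. Thus no effective list of axioms completes the triangle inequality, and the Gomory-Hu tree and Kron reduction have no analogue of bounded size. The proof refines the triangle inequality so that resistances can measure voltages, and then uses voltages and currents to force a real parameter to be close to an integer.

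## 1 Introduction

Many methods for learning on a graph choose the labelling of least $p$-power that agrees with the observed labels. The min-cut method [3] has $p=1$, harmonic energy minimization [19] has $p=2$, and general $p$ was studied in [11]. The associated measure of separation between two vertices is the $p$-resistance $r_{\mathcal G,p}$. It appears in mistake bounds [11], in the analysis of large neighbourhood graphs [1], and in clustering [10, 18].

The basic law of $p$-resistance is the triangle inequality of Herbster [10],

$$r_{\mathcal G,p}(a,c)^{\frac1{p-1}}\le r_{\mathcal G,p}(a,b)^{\frac1{p-1}}+r_{\mathcal G,p}(b,c)^{\frac1{p-1}},$$

which was also obtained, in the language of nonlinear circuits, by Gvishiani and Gurvich [8]. In the two classical cases we know *all* the laws. For $p=1$, Gomory and Hu [7] showed that the resistances among $N$ vertices form an ultrametric, and that every ultrametric arises from a tree on those vertices. For $p=2$, Kron reduction [5] eliminates all other vertices, so the possible resistances are those of $N$-vertex graphs. In both cases Tarski's procedure for the real field [4] decides whether a given polynomial inequality between resistances is always true.

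We show that no comparable description exists for other exponents. Let $p>1$ be rational with $p\ne2$, and let $S$ be any recursively enumerable set of positive integers. Our main result (Theorem 6) gives one integer polynomial $Q$ such that

$$Q\big(n,(r_{\mathcal G,p}(i,j))_{1\le i<j\le N}\big)\ge0\ \text{ in every graph }\mathcal G\quad\Longleftrightarrow\quad n\notin S .$$

Hence, among rational exponents, the inequalities of $p$-resistance are decidable exactly when $p\in\{1,2\}$.

The closest earlier results concern network reduction. Kalman and Krauthgamer [12] proved that there is no local Y-$\Delta$ transformation for $1<p<\infty$, $p\ne2$. The recent preprint [6] shows that the whole power function of a three-terminal network cannot be reproduced by networks of bounded size. These results leave open whether the finitely many resistances among $N$ vertices can be so reproduced, or otherwise described. Our plan of forcing integrality and then invoking Hilbert's tenth problem [16] follows the work of Hatami and Norin [9] on homomorphism densities. The hypothesis $p\neq 2$ enters through the equality case of Clarkson's inequality, which Lamperti [14] used to detect disjoint supports.

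Section 2 collects notation and standard facts. In Section 3 we refine the triangle inequality and use it to read voltages from resistances. In Section 4 we read currents from voltages. In Section 5 we use these readings to force integrality, and in Section 6 we conclude with undecidability.

## 2 $p$-Resistive networks

Let $\mathbb N=\{1,2,\dots\}$. Fix a rational $p>1$ with $p\ne2$, and put $q:=p/(p-1)$ and $\varphi(t):=\operatorname{sign}(t)|t|^{p-1}$. Graphs are finite and connected, with weights $A_e>0$. A *labelling* $f$ is a real function on the vertices, and $\nabla f$ is its difference along each (arbitrarily oriented) edge. We write $f^\pm:=\max(\pm f,0)$, and $\boldsymbol e_i$ for the indicator of vertex $i$.

For a function $X$ on the edges let $\|X\|:=(\sum_eA_e|X_e|^p)^{1/p}$. Put $\|f\|:=\|\nabla f\|$, and call $\mathcal E(f):=\|f\|^p$ the *power* of $f$. Define

$$\Delta f(i):=\sum_jA_{ij}\,\varphi(f(i)-f(j)),\qquad \langle f,g\rangle:=\sum_eA_e\,\varphi(\nabla f)\nabla g=\sum_i\Delta f(i)\,g(i).$$

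Given a nonempty vertex set $K$ and voltages $\boldsymbol y\in\mathbb R^K$, the *harmonic extension* $h_{\boldsymbol y}$ is the unique extension of least power. It satisfies $\Delta h_{\boldsymbol y}=0$ off $K$. Its *currents* are $\Lambda(\boldsymbol y):=\Delta h_{\boldsymbol y}|_K$, and its power is $P(\boldsymbol y)=\boldsymbol y\cdot\Lambda(\boldsymbol y)$. The *excess* of a labelling is $\operatorname{ex}(f):=\mathcal E(f)-P(f|_K)\ge 0$.

**Definition 1** ([11]). *The $p$-resistance between distinct vertices is*
$$r_{\mathcal G,p}(a,b):=\big(\min\{\mathcal E(f):f(a)=1,\ f(b)=0\}\big)^{-1}.$$
*We write $\rho:=r_{\mathcal G,p}^{1/(p-1)}$.*

The next theorem lists the standard facts that we need.

**Theorem 1.** *The following hold in every graph.*

1. *(Unit current) If $\sum_i d(i)=0$, then $\Delta f=d$ has a solution, unique up to a constant. Let $u_{ab}$ solve $\Delta u_{ab}=\boldsymbol e_a-\boldsymbol e_b$ with $u_{ab}(b)=0$. Then $0\le u_{ab}\le u_{ab}(a)=\mathcal E(u_{ab})=\rho(a,b)$. Every $f$ satisfies $|f(a)-f(b)|\le\rho(a,b)^{1/q}\|f\|$ and*
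$$\Phi_{ab}(f):=q\,(f(a)-f(b))-(q-1)\,\mathcal E(f)\le\rho(a,b),\tag{1}$$
*with equality in (1) for $f=u_{ab}$.*

2. *(Sorting) $\mathcal E(\max(f,g))+\mathcal E(\min(f,g))\le\mathcal E(f)+\mathcal E(g)$.*

3. *(Comparison) For any $f,g$ we have $\Delta f-\Delta g=\tilde L(f-g)$, where $\tilde L$ is the ordinary Laplacian for some positive edge weights. In particular, if $\Delta f=\Delta g$ off $K$, then $f-g$ attains its minimum on $K$.*

4. *(Subdivision) An edge of weight $A$ may be replaced by two edges in series, of weights $A\theta^{1-p}$ and $A(1-\theta)^{1-p}$, with labellings interpolated linearly. This preserves $\rho$, $P$, $\Delta$, and every $A$-weighted sum of a $p$-homogeneous function of gradients.*

Part 1 follows from strict convexity and homogeneity. Parts 2 and 4 are checked edge by edge. In part 3 the weights are $A_e(\varphi(\nabla f)-\varphi(\nabla g))/(\nabla f-\nabla g)$, or $1$ where the denominator vanishes.

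We also use the usual scalar inequalities for the $p$-Laplacian (see [15]). Let $B(s,t):=(|s|+|t|)^{p-2}(s-t)^2$. Each of

$$(\varphi(s)-\varphi(t))(s-t),\qquad |s|^p-|t|^p-p\varphi(t)(s-t),\qquad |s|^p+|t|^p-2\left|\tfrac{s+t}2\right|^p\tag{2}$$

is at least $c_pB(s,t)$, with $c_p>0$. Moreover, for $\gamma=\min(1,p-1)$,

$$|\varphi(s)-\varphi(t)|\le C_p|s-t|^\gamma(|s|+|t|)^{p-1-\gamma}.\tag{3}$$

Our estimates involve a size $R>2$ and a tolerance $\eta\in(0,1)$. A quantity is *bounded* if its absolute value is at most $R^C$, and *small* if its absolute value is less than $R^C\eta^{1/C}$. Here $C$ is an integer depending only on $p$ and on the number of marked vertices, and never on the graph. We write $s\approx t$ if $s-t$ is small. Estimates are asserted only when $R^C\eta^{1/C}<1$. By increasing $C$, we may therefore assume that $\eta$ is below any fixed negative power of $R$.

**Lemma 1** (Stability).

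1. *If $\sum_eA_eB(X_e,Y_e)$ is small, then $|X-Y|\le\theta(|X|+|Y|)+E$ on every edge, where the number $\theta$ and the norm $\|E\|$ are small.*
2. *Let $\|f\|$ and $\|g\|$ be bounded. Then $\|f-g\|\approx0$ in each of these cases: (a) $\langle f,f-g\rangle\approx\langle g,f-g\rangle$; (b) $g=h_{f|_K}$ and $\operatorname{ex}(f)\approx0$; (c) $g=u_{ab}$ and $\Phi_{ab}(f)\approx\rho(a,b)$.*
3. *If $\|X\|,\|Y\|,\|Z\|$ are bounded and $\|X-Y\|\approx0$, then $\sum_eA_e|\varphi(X)-\varphi(Y)||Z|\approx0$.*

*Proof.* For part 1, write the sum as $\theta^3$, where we may assume $\theta>0$. Let $E=|X-Y|$ on the edges where $|X-Y|>\theta(|X|+|Y|)$, and $E=0$ elsewhere. Then $E^p\le\theta^{-2}B(X,Y)$, so $\|E\|^p\le\theta$. In each case of part 2, summing the first or second expression in (2) shows that part 1 applies to $\nabla f$ and $\nabla g$. Part 3 follows from (3) and Hölder's inequality. □

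By *semialgebraic* we mean semialgebraic over $\mathbb Q$. By the Tarski-Seidenberg theorem [4], a definition of such a set may use rational powers and quantifiers over the reals.

**Definition 2.** *A* test *is an open semialgebraic condition on a vector $\xi$ of real parameters and on readings taken at a fixed number of distinct marked vertices. The readings are*

- *for a* resistance test*, the numbers $r_{\mathcal G,p}(a,b)$ with $a,b$ marked;*
- *for a* voltage test*, the numbers $u_{ab}(c)$ with $a,b,c$ marked and $a\ne b$, which include $\rho(a,b)$;*
- *for a* current test*, finitely many vectors $\Lambda(\boldsymbol y)$, where $K$ is the marked set and each $\boldsymbol y$ is a prescribed rational affine function of $\xi$. We require that no $\boldsymbol y$ is a constant vector when the condition holds.*

*The test* accepts $\xi$ *if some marked graph satisfies the condition at $\xi$.*

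A condition remains open if we quantify a parameter existentially, or require it to hold throughout a closed box of readings.

A *perturbation* of $\mathcal G$ is a family of supergraphs $\mathcal G_\omega$ such that every labelling $f$ of $\mathcal G$ has extensions whose power tends to $\mathcal E(f)$ as $\omega\to0$. For a set $K$ of old vertices, $P$ then converges pointwise. Harmonic extensions converge on the old vertices by strict convexity. The currents converge too, since $p\Lambda$ is the gradient of the convex function $P$. So an open condition on readings at old vertices survives for all small $\omega$.

## 3 Triangle Defect

Define the *defect* $\delta(a,b,c):=\rho(a,b)+\rho(b,c)-\rho(a,c)$. We begin with a stable form of the truncation argument of [10].

**Lemma 2.** *Suppose that $\rho(a,b)$ and $\rho(b,c)$ are bounded and $\delta(a,b,c)\approx0$. Let $U:=u_{ac}-u_{ac}(b)$. Then $\|U^+-u_{ab}\|\approx0$ and $\|U^--u_{cb}\|\approx0$. In particular*
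$$U(a)\approx\rho(a,b),\qquad U(c)\approx-\rho(b,c),\qquad u_{ab}(c)\approx0 .$$

*Proof.* We have $U(a)\ge0\ge U(c)$, and $\mathcal E(U^+)+\mathcal E(U^-)\le\mathcal E(U)$ by sorting. Hence
$$\Phi_{ab}(U^+)+\Phi_{cb}(U^-)\ge\Phi_{ac}(U)=\rho(a,b)+\rho(b,c)-\delta(a,b,c).$$
So (1) is nearly tight for both $U^+$ and $U^-$, and Lemma 1 applies. The pointwise statements follow because all these labellings vanish at $b$. □

The following refinement of the triangle inequality compares two defects at the same vertex. It has no error term.

**Theorem 2** (Monotonicity of the defect). *Let $a,b,c,t,t'$ be distinct, let $\lambda>0$, and let $U:=u_{at}-u_{at}(b)$. If $U(c)\ge\lambda\rho(c,b)$ and $U(t')\le-\lambda\rho(b,t')$, then*
$$\delta(a,b,t)\ge\lambda^p\,\delta(c,b,t').$$

*Proof.* Put $f:=\lambda u_{cb}\ge0$, $g:=-\lambda u_{t'b}\le0$ and $\Sigma:=\rho(c,b)+\rho(b,t')$. Sort the values of $f,U,g$ at each vertex to obtain labellings $f_1\ge f_2\ge f_3$. They vanish at $b$, and
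$$f_1(a)\ge U(a),\qquad f_2(c)-f_2(t')=\lambda\Sigma,\qquad f_3(t)\le U(t).$$
Applying (1) to $f_1$, $f_2/\lambda$ and $f_3$ gives
$$\begin{aligned}(q-1)\mathcal E(f_1)&\ge qU(a)-\rho(a,b),\\ (q-1)\mathcal E(f_2)&\ge\lambda^p\big(q\Sigma-\rho(c,t')\big),\\ (q-1)\mathcal E(f_3)&\ge-qU(t)-\rho(b,t).\end{aligned}$$
By sorting, the left sides add up to at most $(q-1)(\rho(a,t)+\lambda^p\Sigma)$. Add the three inequalities and use $U(a)-U(t)=\rho(a,t)$. □

Read in the contrapositive, Theorem 2 bounds a voltage using resistances alone.

**Theorem 3.** *For every voltage test there is a resistance test that accepts the same parameters.*

*Proof.* We first show how to certify $u_{ab}(c)<v$ for distinct $a,b,c$, using two further vertices $t,t'$. The *certificate* states that either $\rho(c,b)<v$, or there exist $\lambda>0$, $R$ and $\eta$, with $\varepsilon:=R^C\eta^{1/C}<1$, such that $\rho<R$ on the five vertices and

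$$\delta(a,b,t)<\eta,\qquad\delta(a,t,t')<\eta,\qquad\delta(a,b,t)<\lambda^p\delta(c,b,t'),\tag{4}$$
$$\lambda\rho(b,t')+\varepsilon<\rho(b,t),\qquad\lambda\rho(c,b)+\varepsilon<v.\tag{5}$$

Here $C$ is a sufficiently large fixed integer. The certificate is an open semialgebraic condition. Write $\alpha:=u_{ab}(c)$.

*The certificate implies $\alpha<v$.* For $f:=\min(u_{ab},\alpha)$ we have $\mathcal E(f)\le\langle u_{ab},f\rangle=\alpha$, so $\rho(c,b)\ge\Phi_{cb}(f)\ge\alpha$. This settles the first alternative. In the second, let $U:=u_{at}-u_{at}(b)$. Two applications of Lemma 2 give
$$U(t')\approx U(t)\approx-\rho(b,t),\qquad U^+(c)\approx\alpha,$$
and we choose $C$ so that the total errors are below $\varepsilon$. By (5), $U(t')\le-\lambda\rho(b,t')$. Theorem 2 and (4) then force $U(c)<\lambda\rho(c,b)$. Hence $\alpha<v$ by (5).

*If $\alpha<v$, the certificate holds in a perturbation.* We may assume $v\le\rho(c,b)$, since otherwise it suffices to attach $t,t'$ as leaves. Choose $\lambda\in(0,1)$ with $\alpha<\lambda\rho(c,b)<v$. The function $\psi(x,y):=(x+y)^p-x^p-y^p$ is strictly increasing in $x\ge0$ when $y>0$. So some $\beta\in(\lambda,1)$ satisfies
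$$\psi(\alpha,\beta)<\psi(\lambda\rho(c,b),\lambda)=\lambda^p\psi(\rho(c,b),1).\tag{6}$$
Attach a pendant path $b,t,t'$ with weights $\beta^{1-p}$ and $(1-\beta)^{1-p}$, so that $\rho(b,t)=\beta$ and $\rho(b,t')=1$. Then join $c$ to $t'$ by an edge of weight $\omega$. This is a perturbation, as we may give $t$ and $t'$ the label of $b$.

At $\omega=0$ all the defects in (4) vanish. Since $\rho(i,j)$ is the maximum in (1), with a maximizer that is unique up to a constant, its right derivative at $\omega=0$ is $-(q-1)|u_{ij}(c)-u_{ij}(t')|^p$. Therefore
$$\delta(a,b,t)=(q-1)\,\omega\,\psi(\alpha,\beta)+o(\omega),\qquad\delta(c,b,t')=(q-1)\,\omega\,\psi(\rho(c,b),1)+o(\omega).$$
Fix $R$ large, and then $\eta$ so small that (5) holds at $\omega=0$. By (6), conditions (4) and (5) hold for all small $\omega>0$.

Lower bounds are certified through $u_{ab}(c)=\rho(a,b)-u_{ba}(c)$. For $c\in\{a,b\}$ no certificate is needed. The resistance test asks for a closed box of voltages, throughout which the voltage test holds, together with certificates that each voltage lies strictly between its two bounds. Each certificate has its own $t,t'$.

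A graph that passes this test passes the voltage test. Conversely, given a graph that passes the voltage test, choose such a box around its voltages. Add the certificates one at a time, taking each perturbation small enough to preserve the strict voltage bounds and all earlier certificates. □

## 4 Currents from voltages

We next measure $\Lambda(\boldsymbol y)$ for arbitrary voltages on a set $K$. A source $s$ and a sink $t$ will drive the network, and the current at $x\in K$ will be read from the voltage drop along a path $x,x',x''$. The hypotheses below involve only readings. They do not assume that these paths exist.

**Lemma 3.** *Let $T$ consist of distinct vertices $x,x',x''$ for $x\in K$, and let $s,t\notin T$ be distinct. Let $\boldsymbol y,\boldsymbol d\in\mathbb R^K$ and $U:=\kappa u_{st}+\kappa_0$, where $\kappa>0$. Suppose that for all $x\in K$:*

- (A1) $1/R<\rho(i,j)<R$ *for distinct $i,j\in T$, and $|U|<R$ on $T$;*
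- (A2) $\delta(x,x',x'')<\eta$*, and $\delta(x,x'',i)<\eta$ for $i\in T\setminus\{x,x',x''\}$;*
- (A3) $|U(x)-y_x|<\eta$ *and* $\Big|\varphi\Big(\frac{U(x)-U(x')}{\rho(x,x')}\Big)-d_x\Big|<\eta$*;*
- (A4) $2\kappa^{p-1}<\|\boldsymbol d\|_1+\eta$*.*

*Then $\Lambda(\boldsymbol y)\approx\boldsymbol d$.*

*Proof.* For $i\in T$ let $\chi_i:=\min_{j\in T\setminus\{i\}}u_{ij}/\rho(i,j)$. This labelling agrees with $\boldsymbol e_i$ on $T$, and its power is bounded by sorting and (A1). So harmonic extensions of bounded voltages, from $T$ or from $K$, have bounded norm. Let $F$ be the harmonic extension of $U|_T$.

We first show that
$$\|\Delta F\|_1\le2\kappa^{p-1}.\tag{7}$$
By comparison, $\tilde L(U-F)=\kappa^{p-1}(\boldsymbol e_s-\boldsymbol e_t)-\Delta F$. Let $g$ be the $\tilde L$-harmonic extension of $\operatorname{sign}\Delta F$ from $T$, so that $|g|\le1$. Since $U-F$ vanishes on $T$, we have $g\cdot\tilde L(U-F)=(U-F)\cdot\tilde Lg=0$. Thus $\|\Delta F\|_1=\kappa^{p-1}(g(s)-g(t))$, which gives (7).

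Next we show that
$$\Delta F(x)\approx d_x\qquad(x\in K).\tag{8}$$
Let $f:=u_{xx''}-u_{xx''}(x')$, and subdivide so that no edge has endpoints where $f$ has opposite signs. By (A2) and Lemma 2,
$$\|f^+-u_{xx'}\|\approx0,\qquad\|f^--u_{x''x'}\|\approx0.$$
The same lemma gives $f(x)\approx\rho(x,x')$, and $f(i)\approx-\rho(x',x'')$ for $i\in T\setminus\{x,x'\}$.

Put $\beta_0:=(F(x)-F(x'))/\rho(x,x')$ and $\alpha:=6R^2$. For $\beta\in[\beta_0-1,\beta_0]$ let $H$ solve
$$\Delta H=\varphi(\beta)(\boldsymbol e_x-\boldsymbol e_{x'})+\varphi(\alpha)(\boldsymbol e_{x''}-\boldsymbol e_{x'}),\qquad H(x')=0.$$
Its norm is bounded, because $\|H\|^p=\sum_i\Delta H(i)H(i)$ is at most a bounded multiple of $\|H\|$. Let $\tilde H:=\beta f^++\alpha f^-$. The gradients of $f^+$ and $f^-$ have disjoint supports. So for every $g$ of bounded norm, Lemma 1(3) gives
$$\langle\tilde H,g\rangle=\varphi(\beta)\langle f^+,g\rangle+\varphi(\alpha)\langle f^-,g\rangle\approx\langle H,g\rangle .$$
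Taking $g=\tilde H-H$, we get $\|\tilde H-H\|\approx0$ from Lemma 1(2). Hence, uniformly in $\beta$,
$$H(x)\approx\beta\rho(x,x'),\qquad H(i)\approx\alpha\rho(x',x'')\ge6R\quad(i\in T\setminus\{x,x'\}).$$

Since $\rho(x,x')>1/R$, we can choose $\beta\approx\beta_0$ with $H(x)\le F(x)-F(x')$. Then $(H-F)(x)\le(H-F)(x')\le R$, whereas $H-F\ge R$ on the rest of $T$. By comparison, $H-F$ attains its global minimum at $x$. Therefore
$$\Delta F(x)\ge\Delta H(x)=\varphi(\beta)\approx d_x .$$
The same argument for $-F$ gives the opposite bound, and (8) follows.

By (7), (8) and (A4), $\Delta F\approx0$ on $T\setminus K$. Let $h:=h_{\boldsymbol y}$ be the harmonic extension from $K$. The difference $F-h$ is small on $K$ and bounded on $T$, and the currents $\Delta h(x)=\langle h,\chi_x\rangle$ are bounded. So both $\langle F,F-h\rangle$ and $\langle h,F-h\rangle$ are small. By Lemma 1, $\|F-h\|\approx0$ and
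$$\Lambda(\boldsymbol y)_x=\langle h,\chi_x\rangle\approx\langle F,\chi_x\rangle=\Delta F(x)\approx d_x .\qquad\square$$

**Theorem 4.** *For every current test there is a voltage test with two properties. It accepts only parameters that the current test accepts. It accepts every parameter that the current test accepts through a graph in which all vertices of $K$ are leaves.*

*Proof.* For each prescribed $\boldsymbol y$, the voltage test asks for a vector $\boldsymbol d$, vertices $s,t$ and numbers $\kappa,\kappa_0$ satisfying (A1)–(A4). It uses common $T,R,\eta$, with $\varepsilon:=R^C\eta^{1/C}<1$. It also asks that the current test hold whenever all currents are within distance $\varepsilon$ of the vectors $\boldsymbol d$. The first property follows from Lemma 3.

For the second, subdivide so that the vertices $x\in K$ end disjoint pendant paths $x,x',x''$. The defects in (A2) then vanish. With $U=h_{\boldsymbol y}$ and $\boldsymbol d=\Lambda(\boldsymbol y)$, the differences in (A3) vanish too. Fix $R$ large, and then $\eta$ so small that the current test holds on the required box.

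For one $\boldsymbol y$, add vertices $s,t$ with labels $M,-M$, where $M$ is large. Join $s$ to each $x$ with $d_x>0$ by an edge of weight $d_x(M-y_x)^{1-p}$. Join $t$ to each $x$ with $d_x<0$ by an edge of weight $|d_x|(M+y_x)^{1-p}$. The extended labelling satisfies $\Delta U=\frac12\|\boldsymbol d\|_1(\boldsymbol e_s-\boldsymbol e_t)$. So $U=\kappa u_{st}+\kappa_0$ with $2\kappa^{p-1}=\|\boldsymbol d\|_1$. As $M\to\infty$ this is a perturbation, and (A1)–(A4) hold for large $M$.

Repeat this for each $\boldsymbol y$, computing the new weights from the currents in the graph built so far. If the successive values of $M$ are large enough, the harmonic extensions and currents stay as close as we wish to the original ones, and all earlier conditions are preserved. □

## 5 Counting with $p$-resistance

For voltages on $K$ define
$$\Gamma(\boldsymbol f,\boldsymbol g):=P(\boldsymbol f+\boldsymbol g)+P(\boldsymbol f-\boldsymbol g)-2P(\boldsymbol f)-2P(\boldsymbol g).$$
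For $p=2$ this would vanish identically. For $p\ne2$ its vanishing is a strong constraint.

**Lemma 4.** *If $|\Gamma(\boldsymbol f,\boldsymbol g)|<\eta$, then $\boldsymbol f,\boldsymbol g$ have extensions $f,g$ such that $f$, $g$, $f+g$ and $f-g$ have excess less than $\eta$, and*
$$\big\|\min(|\nabla f|,|\nabla g|)\big\|^p\le C_p\eta.$$

*Proof.* Let $\Psi(s,t):=|s+t|^p+|s-t|^p-2|s|^p-2|t|^p$. If $st\neq0$, it is nonzero with the sign of $p-2$ [14]. As $t\downarrow0$, the ratio $\Psi(1,t)/t^p$ tends to $-2$ or to $+\infty$. Hence $|\Psi(s,t)|\ge c_p\min(|s|,|t|)^p$. For any extensions,
$$\Gamma(\boldsymbol f,\boldsymbol g)=\sum_eA_e\Psi(\nabla f,\nabla g)-\operatorname{ex}(f+g)-\operatorname{ex}(f-g)+2\operatorname{ex}(f)+2\operatorname{ex}(g).$$
If $p<2$, take $f$ and $g$ harmonic. If $p>2$, take $f+g$ and $f-g$ harmonic. In both cases the nonzero terms on the right all have the same sign, which proves the claim. □

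We will force one labelling $z$ to rise at unit speed while another, $w$, zigzags between $0$ and $1$ at the same speed. The total rise of $z$ must then count the legs of the zigzag.

Let $K$ have eight vertices: $a$, $b$, and $c_i,c_i^+,c_i^-$ for $i\in\{0,1\}$. For parameters $\nu>2$ and $L>1$ prescribe the following voltages.

| | $a$ | $b$ | $c_0$ | $c_1$ | $c_0^\pm$ | $c_1^\pm$ |
|---|---|---|---|---|---|---|
| $\boldsymbol w$ | $0$ | $1$ | $-L$ | $1+L$ | $0$ | $1$ |
| $\boldsymbol v$ | $0$ | $0$ | $0$ | $0$ | $\pm L$ | $\pm L$ |
| $\boldsymbol y$ | $0$ | $0$ | $L$ | $L$ | $-L$ | $-L$ |
| $\boldsymbol z$ | $0$ | $\nu$ | $0$ | $0$ | $0$ | $0$ |

Note that $\boldsymbol y=\operatorname{dist}(\boldsymbol w,[0,1])-|\boldsymbol v|$ coordinatewise. Put $\boldsymbol g_\pm:=\frac12\big(\boldsymbol w+\boldsymbol v\pm(\boldsymbol y+\boldsymbol z)\big)$, and let a bar denote truncation to $[0,1]$.

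Consider the following conditions. They involve a second size and tolerance $R_1,\eta_1$, and a sufficiently large integer $C_1$ depending only on $p$.

- (C1) $\nu<R$; $\;P(\boldsymbol w),P(\boldsymbol v)<R_1$; $\;|\Gamma(\boldsymbol w,\boldsymbol v)|<\eta_1$; $\;R_1^{C_1}\eta_1^{1/C_1}<\eta$.
- (C2) $|\Gamma(\boldsymbol y,\boldsymbol z)|<\eta$ and $|\Gamma(\boldsymbol g_+,\boldsymbol g_-)|<\eta$.
- (C3) $|\Lambda(\boldsymbol w)\cdot\bar{\boldsymbol w}-\nu|<\eta$ and $|P(\boldsymbol w)+P(\boldsymbol v)-P(\boldsymbol y)-\nu|<\eta$.
- (C4) $\|\Lambda(\boldsymbol z)-(\boldsymbol e_b-\boldsymbol e_a)\|_1<\eta$.

They form a current test on the ten vectors $\boldsymbol w,\boldsymbol v,\boldsymbol y,\boldsymbol z,\boldsymbol w\pm\boldsymbol v,\boldsymbol y\pm\boldsymbol z,\boldsymbol g_\pm$. Below, "bounded" and "small" refer to $R$ and $\eta$. It is essential that the estimates do not depend on $L$ or $R_1$.

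**Lemma 5.** *Conditions (C1)–(C4) imply $\cos\pi\nu\approx-1$.*

*Proof.* Lemma 4 gives pairs of extensions $(w,v)$, $(y,z)$ and $(g_+,g_-)$. Subdivide so that $w$ crosses the levels $0$ and $1$, and $v$ crosses the level $0$, only at vertices. On each edge $\nabla\bar w$ is then either $\nabla w$ or $0$. Let $F:=\operatorname{dist}(w,[0,1])-|v|$, which is a second extension of $\boldsymbol y$. On every edge,
$$0\le|\nabla w|-|\nabla\bar w|+|\nabla v|-|\nabla F|\le2\min(|\nabla w|,|\nabla v|).\tag{9}$$

We first use Lemmas 1 and 4 with size $R_1$ and tolerance $\eta_1$. For $C_1$ large enough they give
$$|\langle w,g\rangle-\Lambda(\boldsymbol w)\cdot g|_K|\le\eta\quad\text{whenever }\|g\|\le R_1+1,\tag{10}$$
$$\mathcal E(F)\le\mathcal E(w)-\mathcal E(\bar w)+\mathcal E(v)+\eta.\tag{11}$$
Indeed, (10) holds because $w$ is close to $h_{\boldsymbol w}$ in norm. For (11), apply $X+Y\le(X^p+Y^p)^{1/p}+\min(X,Y)$ with $X=|\nabla w|-|\nabla\bar w|$ and $Y=|\nabla v|$, and take norms.

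By (10) and (C3), $\mathcal E(\bar w)=\langle w,\bar w\rangle\approx\nu$. By (11) and (C3), it follows that $\operatorname{ex}(F)\approx0$. By (C4), $\mathcal E(z)\approx\nu$. In particular $\|\bar w\|$ and $\|z\|$ are bounded.

We now prove that
$$\big\|\,|\nabla z|-|\nabla\bar w|\,\big\|\approx0.\tag{12}$$
Let $M$ be the sum of the absolute gradients of $w,v,y,z,g_+,g_-$. Write $X\simeq Y$ if $|X-Y|\le\theta M+E$ on every edge, with $\theta$ and $\|E\|$ small. If two labellings agree on $K$ and have small excess, then their average has power at least $P$ of their common voltages. So the third expression in (2) has small sum, and Lemma 1(1) applies. This gives
$$\nabla F\simeq\nabla y,\qquad\nabla(w+v)\simeq\nabla(g_++g_-),\qquad\nabla(y+z)\simeq\nabla(g_+-g_-).$$
For each of our three pairs $(f,g)$, Lemma 4 gives $|\nabla(f\pm g)|\simeq|\nabla f|+|\nabla g|$. Together with (9), we obtain
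$$|\nabla y|+|\nabla z|\simeq|\nabla g_+|+|\nabla g_-|\simeq|\nabla w|+|\nabla v|\simeq|\nabla y|+|\nabla\bar w|.$$
Thus $|\nabla z|\simeq|\nabla\bar w|$, and each sum in this chain is $\simeq M/3$.

It remains to remove the term $\theta M$. We may assume $\theta\le1/7$, and we let $E$ denote edge functions of small norm. On an edge with $|\nabla z|\le|\nabla y|$, Lemma 4 gives $|\nabla z|\le E$. On any other edge, $M\le7|\nabla z|+E$. Comparing $|\nabla w|$ with $|\nabla v|$ shows in the same way that either $|\nabla\bar w|\le E$ or $M\le7|\nabla\bar w|+E$. So on every edge
$$\big||\nabla z|-|\nabla\bar w|\big|\le7\theta\,(|\nabla z|+|\nabla\bar w|)+E,$$
and (12) follows.

Finally, consider the labellings
$$\alpha:=\cos\pi z\,\cos\pi\bar w,\qquad\beta:=\sin\pi z\,\sin\pi\bar w,$$
which have bounded norm. On each edge choose $\sigma\in\{-1,1\}$ with $|\nabla z-\sigma\nabla\bar w|=\big||\nabla z|-|\nabla\bar w|\big|$. On that edge,
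$$\varphi(\nabla z)\nabla\alpha+\varphi(\nabla\bar w)\nabla\beta=\varphi(\nabla z)\,\nabla\big(\cos\pi(z-\sigma\bar w)\big)+\big(\varphi(\nabla\bar w)-\varphi(\sigma\nabla z)\big)\nabla\beta.$$
The first term is at most $\pi|\nabla z|^{p-1}|\nabla z-\sigma\nabla\bar w|$ in absolute value. Summing with weights $A_e$, and using (12), Hölder's inequality and Lemma 1(3), we get
$$\langle z,\alpha\rangle+\langle\bar w,\beta\rangle\approx0.$$

The labelling $\beta$ vanishes wherever $w\notin(0,1)$, and in particular on $K$. So $\langle\bar w,\beta\rangle=\langle w,\beta\rangle$, which is small by (10) and scaling. On the other hand, Lemma 1 and (C4) give
$$\langle z,\alpha\rangle\approx\Lambda(\boldsymbol z)\cdot\alpha|_K\approx\alpha(b)-\alpha(a)=-\cos\pi\nu-1.\qquad\square$$

**Lemma 6.** *Let $\nu=2m+1$ with $m\in\mathbb N$, let $R>\nu$, and let $\eta\in(0,1)$. Then (C1)–(C4) hold, for some $L,R_1,\eta_1$, in a graph in which all vertices of $K$ are leaves.*

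*Proof.* We specify each edge by a length $\ell$ and a strength $\iota$, its weight being $\iota\ell^{1-p}$. Start with a path $0,1,\dots,\nu$ with $\ell=\iota=1$, and let $a=0$ and $b=\nu$. For $i\in\{0,1\}$ and $c\in\{c_i,c_i^+,c_i^-\}$, put $\iota_c=2$ if $c=c_i$, and $\iota_c=1$ otherwise. Add a hub $\hat c$ with the following edges:

- a *long* edge, with $\ell=L-1$ and $\iota=\iota_c$, to each of the $m$ interior path vertices of parity $i$;
- an edge to $c$, with $\ell=1$ and $\iota=m\iota_c$.

On the path set $w(j)=j\bmod2$, $v(j)=y(j)=0$ and $z(j)=j$. At $\hat c$ use the table entries of $c$, with $L-1$ in place of $L$. By linearity this extends all ten voltage vectors.

Define edge functions $X_f:=\nabla f$ for $f=w,v,y$. Let $X_z$ equal $\nabla z$ on the path and $0$ elsewhere. Extend $f\mapsto X_f$ linearly to the ten labellings. On each edge exactly one of $X_w,X_v$ and exactly one of $X_y,X_z$ is nonzero, with value $\pm\ell$. Hence every $X_f$ takes values in $\{0,\pm\ell\}$, and in each of the three pairs the two edge functions have disjoint supports.

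The flow $A\varphi(X_f)=\iota X_f/\ell$ is conserved off $K$. By linearity it suffices to check this for $w,v,y,z$, and at a hub it is immediate. At an interior path vertex of parity $i$:

- the two units of $w$-flow on the path edges are balanced by the edge to $\hat c_i$;
- one unit of $v$-flow passes from $\hat c_i^+$ to $\hat c_i^-$;
- two units of $y$-flow arrive from $\hat c_i$, and one leaves to each of $\hat c_i^\pm$;
- the $z$-flow follows the path.

Thus $w,v,y$ and $w\pm v$ are harmonic. It follows that $\Gamma(\boldsymbol w,\boldsymbol v)=0$, that $\Lambda(\boldsymbol w)\cdot\bar{\boldsymbol w}=1+2m=\nu$, and that $P(\boldsymbol w)+P(\boldsymbol v)-P(\boldsymbol y)=\nu$. So (C3) holds, and for any $L$ we can choose $R_1,\eta_1$ to satisfy (C1).

Now let $L\to\infty$ with $\nu$ fixed. Let $f$ be one of the ten labellings and $h$ the harmonic extension of $f|_K$. Conservation gives $\sum_eA_e\varphi(X_f)\nabla(h-f)=0$. Bounding $|\nabla h|^p$ below by its tangent at $X_f$, we get
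$$\operatorname{ex}(f)\le\sum_eA_e\Big(|\nabla f|^p-|X_f|^p-p\varphi(X_f)(\nabla f-X_f)\Big).$$
Only long edges contribute. On these $|\nabla f-X_f|\le\nu$, so each contributes $O(L^{1-p}(1+L^{p-2}))=o(1)$. For each of the three pairs, the terms $A_e\Psi(\nabla f,\nabla g)$ obey the same bound on long edges and vanish elsewhere. By the identity in the proof of Lemma 4, (C2) holds for large $L$.

Lastly, $\mathcal E(z)\to\nu$ and $\operatorname{ex}(z)\to0$, so $\|z-h_{\boldsymbol z}\|\to0$. The weights of the edges at $K$ do not depend on $L$. Hence $\Lambda(\boldsymbol z)\to\Delta z|_K=\boldsymbol e_b-\boldsymbol e_a$, which gives (C4). □

**Theorem 5.** *There is a resistance test with parameters $(\mu,\varepsilon)$ that accepts every pair in $\mathbb N\times(0,1)$, and accepts $(\mu,\varepsilon)$ only if $\operatorname{dist}(\mu,\mathbb N)<\varepsilon$.*

*Proof.* Take (C1)–(C4) with $\nu=2\mu+1>2$, and add the condition $R^C\eta^{1/C}<\varepsilon<1$. For a sufficiently large fixed $C$, Lemma 5 gives $\operatorname{dist}(\mu,\mathbb N)<\varepsilon$. Lemma 6 supplies the graphs for integer $\mu$. Convert this current test to a resistance test by Theorems 4 and 3, and quantify all other parameters existentially. □

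## 6 Undecidability

Let $\mathcal R_{N,p}$ be the set of vectors $\boldsymbol r=(r_{\mathcal G,p}(i,j))_{1\le i<j\le N}$, taken over all graphs with $N$ distinct marked vertices.

**Theorem 6.** *Let $p>1$ be rational with $p\ne2$, and let $S\subseteq\mathbb N$ be recursively enumerable. There are an integer $N$ and a polynomial $Q$ with integer coefficients such that, for every $n\in\mathbb N$,*
$$Q(n,\boldsymbol r)\ge0\ \text{ for all }\boldsymbol r\in\mathcal R_{N,p}\quad\Longleftrightarrow\quad n\notin S.$$

*Proof.* By the theorem of Davis, Putnam, Robinson and Matiyasevich [16], there is an integer polynomial $D$ such that $n\in S$ if and only if $D(n,\boldsymbol m)=0$ for some $\boldsymbol m\in\mathbb N^k$.

Take $k$ copies of the test of Theorem 5, on disjoint lists of vertices, with parameters $(\mu_i,\varepsilon)$. Require also that $|D(n,\cdot)|<1$ throughout the closed cube of radius $\varepsilon$ about $\boldsymbol\mu$. Quantify $\boldsymbol\mu$ and $\varepsilon$ existentially.

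If this test accepts $n\in\mathbb N$, the cube contains a point of $\mathbb N^k$. The value of $D$ there is an integer, hence zero, and $n\in S$. Conversely, suppose $D(n,\boldsymbol m)=0$. Take $\boldsymbol\mu=\boldsymbol m$ and $\varepsilon$ small, and join the $k$ graphs from Theorem 5 by bridges. This changes no resistance within any of them, so $n$ is accepted.

The test is an open semialgebraic set of pairs $(n,\boldsymbol r)$ in the positive orthant. By the finiteness theorem [4, Theorem 2.7.2], it is a finite union $\bigcup_i\bigcap_j\{f_{ij}>0\}$, where the $f_{ij}$ are polynomials with real algebraic coefficients. Replace each irrational coefficient $\zeta$ by an existentially quantified variable confined to a short open interval with right endpoint $\zeta$. Since all monomials are positive, the set does not change. Such an interval is described by strict rational inequalities, using the minimal polynomial of $\zeta$. So we may assume that the $f_{ij}$ have integer coefficients, at the cost of auxiliary variables.

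We now combine the inequalities by a device in the spirit of Motzkin [17]. The polynomial
$$\sum_i\sigma_i^2\Big(\sum_j(\tau_{ij}^2f_{ij}-1)^2-1\Big)$$
is negative for some real $\sigma_i,\tau_{ij}$ exactly when, for some $i$, all the $f_{ij}$ are positive. Finally, replace each auxiliary variable, including the $\sigma_i$ and $\tau_{ij}$, by $r_{\mathcal G,p}(1,t)-r_{\mathcal G,p}(1,t')$ for two new marked vertices $t,t'$. Attaching these as leaves to vertex $1$ realizes any real value and changes no earlier resistance. The resulting polynomial $Q(n,\cdot)$ takes a negative value on $\mathcal R_{N,p}$ exactly when $n\in S$. □

**Corollary 1.** *For rational $p\ge1$, the validity of polynomial inequalities between $p$-resistances is decidable if and only if $p\in\{1,2\}$. For every other rational $p>1$ there is an $N$ with the following properties.*

1. *Validity is undecidable for inequalities of bounded degree in the resistances among $N$ vertices, even over unweighted simple graphs.*
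2. *Every sound proof system with algorithmically checkable proofs fails to prove some valid inequality of this kind.*
3. *No computable function of an invalid inequality bounds the number of vertices in its smallest counterexample.*
4. *Neither $\mathcal R_{N,p}$ nor its closure is semialgebraic. In particular, for no $M$ do the graphs with at most $M$ vertices realize a dense subset of $\mathcal R_{N,p}$.*

*Proof.* The cases $p=1,2$ were discussed in the introduction. Otherwise, apply Theorem 6 to a recursively enumerable set $S$ that is not recursive. This gives undecidability, and part 2 follows because the complement of $S$ is not recursively enumerable.

For part 1, note that $k$ disjoint paths of $\ell\ge2$ unit edges act as one edge of weight $k\ell^{1-p}$. Such weights are dense in $(0,\infty)$, and resistances are continuous in the weights. So a weighted counterexample yields an unweighted one.

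The vectors realized by graphs with at most $M$ vertices form a semialgebraic set, computable from $M$. A computable bound in part 3 would therefore decide $S$. If $\mathcal R_{N,p}$ or its closure were semialgebraic, even over $\mathbb R$, then so would be the set of real $n$ for which $Q(n,\cdot)$ takes a negative value on it. Then $S$ would be finite or cofinite. This proves part 4. □

We have not tried to minimize $N$ or the degree. The argument uses nonlinear inequalities in an essential way. We do not know whether inequalities that are linear in the metric $\rho$, as the triangle inequality is, can be decided. At $p=2$, where $\rho$ is the resistance distance [13], they can.
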